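# Faster Linear Consensus Lets One Byzantine Worker Frame Honest Ones: A Sharp Trade-off for Deviation Tests

Claude

*Autonomous unpublished manuscript*

Abstract—**A simple defense against Byzantine attackers is to add up the deviation between neighboring workers and remove a link once the sum passes a threshold. We determine how much speed is compatible with this defense. We consider averaging by linear algorithms that use the same coefficients at every worker, on networks whose honest workers have degree three and Laplacian gap at least $\lambda$. The framing ratio is the factor by which the attackers' own deviation can be amplified on an honest link. Among algorithms whose outputs stay bounded when the attackers' statistics do, the best convergence time with framing ratio $\lambda^{-g}$, $0<g\le1/4$, is $\lambda^{-\tau(g)+o(1)}$. Here $\tau$ is an explicit function that decreases from $1$ to $1/2$. Hence, in this class, every polynomial speedup over gossip costs a polynomial framing ratio. The lower bound allows time-varying coefficients and unlimited memory, and needs only one attacker with one link. For the ZOAR-ADMM algorithm with a large penalty $c$, we also construct a network on which, for all data and every threshold, an attacker gets an honest link removed while using an $O(c^{-3/4}\log c)$ fraction of the threshold.**

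## I. Introduction

In decentralized learning, workers fit a common model by exchanging messages with their neighbors. The number of rounds is governed by the smallest nonzero eigenvalue $\lambda$ of the graph Laplacian. Plain gossip needs on the order of $1/\lambda$ rounds to halve the disagreement. Momentum and Chebyshev methods need only $1/\sqrt\lambda$ rounds [1], [2], and the alternating direction method of multipliers (ADMM) [3] can obtain a similar speedup when it is tuned [4].

Some workers may be Byzantine and send arbitrary messages. One family of defenses clips or trims the received values [5], [6]. Another keeps the update and monitors it. Li et al. [7] proposed to reject a neighbor whose accumulated deviation exceeds a threshold $U$. Cao and Lai [8] use this test in their zeroth-order method ZOAR-ADMM, and they tune the ADMM penalty for speed. In both papers, $U$ comes from a bound stated for networks without attackers (Lemma 4 in [8]). However, the test identifies attackers only if honest links also stay below $U$ during an attack. This raises the question of how far that bound extends to attacked networks, and at what speed.

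Several works study how fast iterations amplify errors. Mohammadi et al. [9] prove trade-offs between convergence rate and white-noise variance for two-step methods with constant parameters. Their criterion decouples over the real eigenvalues, whereas the gain between two links also depends on the eigenvectors. Work on string stability and coherence [10], [11] shows that disturbances can grow with the size of a chain or lattice. Tegling et al. [12] show that higher-order consensus can lose stability in large networks, including through the complex eigenvalues of directed graphs. Pasqualetti et al. [13] treat attackers as control inputs and characterize when they can be identified. To our knowledge, no earlier result bounds the speed of all linear algorithms in terms of the amplification between links.

In this paper, we find the exact exponent of this trade-off. Let

$$\beta(\delta)=\frac{\pi}{2\pi-2\delta},\qquad \delta_g(h)=\arcsin\max\Big\{0,1-\frac{4g}{h}\Big\},\qquad \tau(g)=\int_0^1\beta(\delta_g(h))\,dh. \tag{1}$$

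The function $\tau$ is continuous and decreases strictly from $\tau(0)=1$ to $\tau(1/4)=1/2$. For the linear algorithms of Section II, we show that the best convergence time with framing ratio $\lambda^{-g}$, $0<g\le1/4$, is $\lambda^{-\tau(g)+o(1)}$. The proof first shows that one attacker can make an undirected network behave as if it had a complex eigenvalue. We then build networks that amplify such modes and apply potential theory, a classical tool for matrix iterations [14]. A matching algorithm comes from a conformal map. Finally, we show that ZOAR-ADMM with a large penalty can be made to remove an honest link whatever its threshold. Our lower bound does not cover nonlinear updates such as clipping, or coefficients designed for one known graph.

## II. Model

We use the loss $f(X,\theta)=\frac12\|X-\theta\|^2$ on $\mathbb R^d$, $d\ge2$, with equally many samples at each worker. If $x_i$ is the sample mean of honest worker $i$, the honest sample minimizer is the average $\bar x$. The central differences used in [8] give the exact gradient of this loss. In the lower bounds, all vectors lie in one coordinate plane, which we identify with $\mathbb C$.

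Let $\mathcal G(\lambda)$ be the set of undirected networks with the following two properties. Every honest worker has exactly three neighbors, counting attackers. The honest subgraph is connected, and its Laplacian $L$ has smallest nonzero eigenvalue, or *gap*, at least $\lambda$. The spectrum of $L$ then lies in $\{0\}\cup[\lambda,6]$.

In round $t=0,1,\dots$, honest worker $i$ sends a message $\theta_i^t$ and receives $z_{ji}^t$ from each neighbor $j$. If $j$ is honest, then $z_{ji}^t=\theta_j^t$. Attackers know the state of the network and may send anything. A *linear algorithm* computes its messages and its outputs $\hat\theta_i^t$ by

$$y_i^t=\sum_{j\in\mathcal N_i}(z_{ji}^t-\theta_i^t),\qquad \theta_i^t=b_tx_i+\sum_{s<t}A_{t,s}y_i^s,\qquad \hat\theta_i^t=\hat b_tx_i+\sum_{s<t}\hat A_{t,s}y_i^s. \tag{2}$$

A message may be a stack of several vectors in $\mathbb R^d$, in which case the coefficients are real matrices acting on the stack. The coefficients may depend on $\lambda$, but not on the worker or the network. This class contains gossip, momentum, Chebyshev iteration, gradient tracking and ADMM.

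**Definition 1.** *An algorithm has convergence time $T$ if there is a constant $C_A$ such that $\|\hat\theta^t-\mathbf 1\bar x\|\le C_Ae^{-t/T}\|x\|$ for all $t$, all data and all networks in $\mathcal G(\lambda)$ without attackers.*

The deviation statistic of [7], [8] is

$$D_{ij}^t=\sum_{s\le t}\|\theta_i^s-z_{ji}^s\|,$$

and the test removes a link when $D_{ij}^t>U$. Let $D_{\mathcal B}^t$ be the sum of these statistics over all links from honest workers to attackers. We analyze (2) without removals, since it agrees with the tested algorithm up to the first removal.

**Definition 2.** *An algorithm has framing ratio at most $\Gamma$ if, for every network in $\mathcal G(\lambda)$ and all data, there is a finite $U_0$ such that under every attack:*

*(i) $D_{ij}^t\le U_0+\Gamma D_{\mathcal B}^t$ for all $t$ and all honest links $\{i,j\}$;*

*(ii) if $\sup_tD_{\mathcal B}^t<\infty$, then the honest outputs are bounded.*

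Property (i) extends the attack-free bound to attacked networks. Property (ii) is necessary for the test to give any protection. If it fails, then by scaling, an attacker that stays below the threshold can make the outputs of (2) diverge.

Let $e_a^t$ be the sum of $z_{ja}^t-\theta_a^t$ over the attackers $j$ adjacent to worker $a$. Then $y^t=-L\theta^t+e^t$, so the honest trajectory is linear in $(x,e)$. An attacker *echoes* if it sends $z_{ja}^t=\theta_a^t$, which has no effect and adds nothing to its statistic.

## III. Algorithm

In this section, we describe the algorithm that matches our lower bound. Its filter is designed for a complex region around $[\lambda,6]$, which widens toward the slow modes because they can be amplified the most. Deriving an iteration from the conformal map of a region is a classical idea [15]. The contribution here is the choice of region and its analysis under attack.

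Fix $g\in[0,1/4]$ and a small $\lambda$. Put $\Lambda=\log(1/\lambda)$ and $r_0=\lambda/(4\Lambda)$. Let $\vartheta(r)=0$ for $r\ge1$, and

$$\vartheta(r)=\arcsin\max\Big\{0,1-\frac{4g\Lambda+1}{\log(1/r)}\Big\}\qquad(0<r<1).$$

This function is continuous and nonincreasing. Define

$$K=\{re^{\mathrm i\phi}:\ r_0\le r\le12,\ |\phi|\le\vartheta(r)+1/\Lambda\}. \tag{3}$$

Let $\Psi$ map the unit disc conformally onto the complement of $K$ in the Riemann sphere, with a pole of negative residue at $0$. By symmetry, $\Psi$ has real coefficients and $\Psi(w_0)=0$ for some $w_0\in(0,1)$. Define real numbers $A_t$ by

$$\sum_{t\ge1}A_tw^t=-\frac1{\Psi(w_0w)}. \tag{4}$$

**Algorithm 1:** In round $t=0,1,\dots$, worker $i$

1. computes $\theta_i^t=x_i+\sum_{s<t}A_{t-s}y_i^s$;
2. outputs $\theta_i^t$ and sends it to its neighbors;
3. stores $y_i^t=\sum_{j\in\mathcal N_i}(z_{ji}^t-\theta_i^t)$.

Each message is a single vector, but each worker keeps its whole history.

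## IV. Convergence Analysis

We write $\mathbf 1_a$ for the indicator vector of worker $a$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute. For an honest link $\{i,j\}$ and an honest worker $a$, define

$$\Phi(\mu)=(\mathbf 1_i-\mathbf 1_j)^\top(L-\mu I)^{-1}\mathbf 1_a. \tag{5}$$

This function is analytic outside the nonzero spectrum of $L$ and vanishes at infinity. We first show that an attacker at $a$ can realize the amplification $|\Phi(\mu)|$, and we construct networks where it is large. We then derive the lower bound. Finally, we bound $\Phi$ on all networks and analyze Algorithm 1.

### A. Impact of one attacker

For a linear algorithm, define polynomials of degree at most $t$ by

$$Q_t(\mu)=b_t-\mu\sum_{s<t}A_{t,s}Q_s(\mu),\qquad P_t(\mu)=\hat b_t-\mu\sum_{s<t}\hat A_{t,s}Q_s(\mu).$$

**Lemma 1.** *Let $(L-\mu I)v=\sigma\mathbf 1_a$ with $\mu,\sigma\in\mathbb C$. If $x=v$ and $e^t=\sigma Q_t(\mu)\mathbf 1_a$, then $\theta_i^t=v_iQ_t(\mu)$ and $\hat\theta_i^t=v_iP_t(\mu)$ for all $i$ and $t$.*

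*Proof.* If the claim holds in round $s$, then $y^s=(-Lv+\sigma\mathbf 1_a)Q_s(\mu)=-\mu vQ_s(\mu)$. Substitute this into (2) and use induction. ∎

This is a form of pole placement. For nonreal $\mu$, take $v=(L-\mu I)^{-1}\mathbf 1_a$. In every round, the deviation on $\{i,j\}$ is then exactly $|\Phi(\mu)|$ times the attacker's deviation.

We now construct the networks. Let $\mathcal T_1$ be the complete graph on four vertices with one edge subdivided, rooted at the new vertex. For $p\ge2$, form $\mathcal T_p$ by joining a new root to the roots of $\mathcal T_{\lfloor p/2\rfloor}$ and $\mathcal T_{\lceil p/2\rceil}$. Then $\mathcal T_p$ has $6p-1$ vertices. Its root has degree two and its other vertices have degree three.

For real $M\ge500$ and an integer $6\le S\le\sqrt M$, the network $H(M,S)$ has a path with vertices $5,6,\dots,S$. Vertex $s$ is joined to the root of its own copy of $\mathcal T_{\lceil M/(6s^2)\rceil}$. Vertex $5$ is also joined to a copy of $\mathcal T_1$, and vertex $a=S$ is joined to the only attacker. Every honest worker has degree three. We call vertex $s$ together with its attached copies a *bead*. Its size $m_s$ satisfies

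$$M/s^2\le m_s\le M/s^2+11\le12M/s^2. \tag{6}$$

These sizes make the eigenvalue equation a discrete version of Euler's equation $v''+\zeta v/s^2=0$. We take $\{i,j\}=\{5,6\}$ in (5).

**Lemma 2.** *The network $H(M,S)$ has $O(M)$ workers and gap at least $1/(96M)$. For $|\zeta|\le1$ and $\mu=\zeta/M$, there are a vector $v$ and a number $J_{S+1}$, analytic in $\zeta$, such that*

$$(L-\mu I)v=J_{S+1}\mathbf 1_a,\qquad |v_6-v_5|\ge|\zeta|/50.$$

*If also $|\zeta-\frac14|\ge\frac18$, then, taking the square root with nonnegative real part,*

$$|v_S|+S|J_{S+1}|\le C\,S^{\frac12+\operatorname{Re}\sqrt{1/4-\zeta}}. \tag{7}$$

*Proof.* Let $L_s$ be the principal submatrix of $L$ on bead $s$ without its path vertex. Its inverse is entrywise nonnegative. Across the edge into a copy of $\mathcal T_p$, the vector $L_s^{-1}\mathbf 1$ increases by $6p-1$. Along a descending path, $p$ shrinks by a factor of at most $2/3$ at each step. Inside $\mathcal T_1$, the vector increases by at most $5/2$. Hence $\|L_s^{-1}\|_{\infty\to\infty}\le4m_s$. By symmetry, the same bound holds for the spectral norm.

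For a real vector $f$, Hardy's inequality gives $\sum_s(f_s-f_5)^2/s^2\le4\sum_s(f_{s+1}-f_s)^2$. With (6) and $4m_s\le2M$, we obtain

$$\sum_k(f_k-f_5)^2\le2\sum_sm_s(f_s-f_5)^2+2\sum_s\sum_{k\in\text{bead }s}(f_k-f_s)^2\le96M\,f^\top Lf.$$

This proves the gap bound. The bound on the number of workers follows from (6).

By (6), $|\mu|m_s\le1/16$. Given $v_s$, set $v=v_s(I-\mu L_s^{-1})^{-1}\mathbf 1$ on the rest of bead $s$, so that $(L-\mu I)v$ vanishes there. The sum of $v$ over the bead is $\tilde m_sv_s$, where the Neumann series gives

$$|\tilde m_s-m_s|\le8|\mu|m_s^2\le m_s/2.$$

Define the values on the path by $v_5=1$, $J_5=0$ and

$$J_{s+1}=J_s-\mu\tilde m_sv_s,\qquad v_{s+1}=v_s+J_{s+1}. \tag{8}$$

Summing $(L-\mu I)v$ over each bead shows that $(L-\mu I)v=J_{S+1}\mathbf 1_a$. Also, $|v_6-v_5|=|\mu\tilde m_5|\ge|\zeta|/50$.

We have $\mu\tilde m_s=\zeta/s^2+O(s^{-4}+1/M)$. Therefore $Y_s=(v_s,sJ_s)^\top$ satisfies

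$$Y_{s+1}=\Big(I+\frac1s\begin{bmatrix}0&1\\-\zeta&1\end{bmatrix}+O(s^{-2}+s/M)\Big)Y_s. \tag{9}$$

The displayed matrix has eigenvalues $\nu_\pm=\frac12\pm\sqrt{1/4-\zeta}$. When $|\zeta-\frac14|\ge\frac18$, its eigenvectors $(1,\nu_\pm)^\top$ form a basis with bounded condition number. In that basis, step $s$ has norm at most $\exp(\operatorname{Re}\nu_+/s+O(s^{-2}+s/M))$. The error terms have a bounded sum over $s\le\sqrt M$, which proves (7). ∎

### B. Lower bound on the convergence time

We need a standard estimate of Phragmén–Lindelöf type.

**Lemma 3.** *Let $u$ be subharmonic on $\mathbb C$, and let $B(r)=\max_{|z|\le r}\max\{u(z),0\}$. Suppose that $0<r_1<r_2$, $0\le\delta\le\pi/2$, and $u\le0$ on $\{r_1\le|z|\le r_2,\ |\arg z|\le\delta\}$. Then*

$$B(r_1)\le30\,(r_1/r_2)^{\beta(\delta)}B(r_2).$$

*Proof.* Write $\beta=\beta(\delta)\in[\frac12,1]$. Since $B$ is nondecreasing, we may assume $r_2>16r_1$. The map $\xi=(-z)^\beta$ sends the rest of the annulus onto a right half-annulus. On the right half of the unit disc, $\frac4\pi\operatorname{Re}\arctan\xi$ is harmonic, equals $1$ on the arc, and lies between $0$ and $\frac4\pi|\xi|$. Evaluate this function at $\xi/r_2^\beta$ and at $r_1^\beta/\xi$. The maximum principle gives, for $r_1<r<r_2$,

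$$B(r_1)\le B(r)\le\tfrac4\pi\big[(r/r_2)^\beta B(r_2)+(r_1/r)^\beta B(r_1)\big].$$

Take $r=16r_1$, rearrange, and use $64/(\pi-1)<30$. ∎

**Theorem 1.** *Fix $g\in[0,1/4]$ and $\epsilon>0$, and let $\lambda$ be sufficiently small in terms of $g$ and $\epsilon$. Consider any linear algorithm with convergence time*

$$T\le\lambda^{-\tau(g)+\epsilon}.$$

*There are a network in $\mathcal G(\lambda)$ with $O(1/\lambda)$ workers and one attacker with one link, data, an attack and a number $\Gamma'>\lambda^{-g}$ such that:*

*(a) the honest outputs are unbounded;*

*(b) in every round, the deviation on one fixed honest link is $\Gamma'$ times the deviation on the attacker's link.*

*In particular, the algorithm does not have framing ratio at most $\lambda^{-g}$.*

*Proof.* The last claim follows from the others. If $D_{\mathcal B}^t$ is bounded, then (a) violates (ii). Otherwise (b) violates (i).

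Let $\Omega$ be the set of nonreal $\mu$ such that $|\Phi(\mu)|>\lambda^{-g}$ on some $H(M,S)$ with $M\le1/(96\lambda)$. This set is open. By Lemma 1, it suffices to find $\mu\in\Omega$ for which $P_t(\mu)$ is unbounded. Suppose that there is none.

*Step 1: the shape of $\Omega$.* Choose $g'>g$ with $\tau(g')\ge\tau(g)-\epsilon/3$, and an integer $N\ge\max\{3,6/\epsilon\}$. We claim that for small $\lambda$,

$$\lambda^he^{\mathrm i\phi}\in\Omega\quad\text{whenever}\quad \tfrac1N\le h\le1-\tfrac1N,\quad0<|\phi|\le\delta_{g'}(h). \tag{10}$$

In this range, $\cos\phi\ge\cos\delta_{g'}(1)>0$. Take $M=\frac12\lambda^{-h}\cos\phi$ and $S=\lfloor\sqrt M\rfloor$. For small $\lambda$ we have $500\le M\le1/(96\lambda)$. With $\mu=\lambda^he^{\mathrm i\phi}$,

$$\zeta=M\mu=\tfrac14(1+e^{2\mathrm i\phi}),\qquad |\zeta-\tfrac14|=\tfrac14,\qquad \operatorname{Re}\sqrt{\tfrac14-\zeta}=\tfrac12|\sin\phi|.$$

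Lemma 2 gives

$$|\Phi(\mu)|=\frac{|v_6-v_5|}{|J_{S+1}|}\ge\frac{\cos\phi}{C}\,M^{(1-|\sin\phi|)/4}. \tag{11}$$

Since $h(1-|\sin\phi|)\ge4g'$, the right side is at least $\lambda^{-g'}$ times a positive constant depending on $g'$. This proves (10).

*Step 2: a subharmonic function.* Constant data in Definition 1 give $P_t(0)\to1$. Lemma 1 with $\sigma=0$ gives $|P_t(\mu)|\le C_Ae^{-t/T}$ whenever $\mu\ge\lambda$ is the gap of a 3-regular graph. By Alon and Wei [16, Theorem 1.1], these gaps are dense in $[\lambda,3-2\sqrt2]$. Hence the bound holds on all of $[\lambda,1/6]$.

For an interval $I\subseteq[\lambda,1/6]$, let $G_I$ be the Green function of its complement with pole at infinity. It is continuous on $\mathbb C$ and vanishes on $I$. Bernstein's lemma [17, Section 5.5] states that a polynomial of degree at most $t$ satisfies $|P|\le e^{tG_I}\max_I|P|$. Thus

$$\tfrac1t\log|P_t|\le\tfrac1t\log C_A-\tfrac1T+G_I.$$

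Let $u$ be the upper semicontinuous regularization of $\limsup_t\frac1t\log|P_t|$. The sequence is locally uniformly bounded above, so $u$ is subharmonic by the Brelot–Cartan theorem [17, Section 3.4]. We have

$$u(0)\ge0,\qquad u\le-1/T\ \text{ on }[\lambda,1/6],\qquad u\le0\ \text{ on }\Omega.$$

The choice $I=[1/12,1/6]$ also shows that $B(1)\le C$.

*Step 3: passing through the scales.* For $k=1,\dots,N-2$, apply Lemma 3 with radii $\lambda^{(k+1)/N}$ and $\lambda^{k/N}$ and angle $\delta_{g'}(k/N)$. This is permitted by (10), because $\delta_{g'}$ is nondecreasing. By the same monotonicity,

$$\frac1N\sum_{k=1}^{N-2}\beta(\delta_{g'}(k/N))\ge\tau(g')-\frac2N\ge\tau(g)-\frac{2\epsilon}3.$$

Multiplying the estimates gives $B(\lambda^{1-1/N})\le C\,30^N\lambda^{\tau(g)-2\epsilon/3}$.

Finally, apply Lemma 3 to $u+1/T$ with $\delta=0$ and radii $\lambda$ and $3600\lambda$. Since $u(0)\ge0$, we obtain $1/T\le\frac12(B(3600\lambda)+1/T)$. For small $\lambda$, it follows that

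$$1/T\le B(3600\lambda)\le B(\lambda^{1-1/N})<\lambda^{\tau(g)-\epsilon},$$

which contradicts the assumption on $T$. ∎

Theorem 1 also applies to other deviation tests. Consider any rule that is the same on all links and is monotone in the sequence of deviation norms, such as a discounted sum or a time-dependent threshold. In the execution above, either the rule removes nothing and the outputs diverge, or it removes an honest link no later than the attacker's link.

The data in Theorem 1 are chosen together with the attack. For the test of [7], [8], this restriction can be removed.

**Corollary 1.** *In Theorem 1, suppose also that the algorithm has property (ii), and that honest statistics stay bounded whenever the attacker echoes. On the same network, for all data and every threshold $U>0$, the attacker can get an honest link removed by departing from echoing in a single round, by a vector of norm $\lambda^gU$.*

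*Proof.* By (a) and (ii), $D_{\mathcal B}^t\to\infty$ in the execution of Theorem 1. Subtract the execution with the same data and an echoing attacker. The result has zero data and satisfies $D_{ij}^t>\lambda^{-g}D_{\mathcal B}^t$ for large $t$. By the triangle inequality, the same holds when only one of the inputs $e^s$ is kept. Scale this input to norm $\lambda^gU$, so that $D_{ij}^t>U$.

Now add arbitrary data. Since $\|p+q\|+\|p-q\|\ge2\|q\|$, one of the inputs $\pm e^s$ still gives $D_{ij}^t>U$. Some link is therefore removed, and the attacker's statistic never exceeds $U$. ∎

### C. Convergence analysis of Algorithm 1

The next lemma shows that the exponent in (11) cannot be improved on any network. The sector in part (a) is the angle of Liskevich and Perelmuter for symmetric Markov generators [18]. We include a short proof of it.

**Lemma 4.** *Consider a network in $\mathcal G(\lambda)$. Let $2\le q<\infty$, let $\mu$ lie outside the spectrum of $L$, and put $r=|\mu|$. Let $N_q(\mu)$ be the $\ell_q$ operator norm of $(L-\mu I)^{-1}$ on vectors with sum zero. Then*

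$$|\Phi(\mu)|\le1+4r^{-1/(2q)}\big(1+2rN_q(\mu)\big). \tag{12}$$

*Moreover:*

*(a) $N_q(\mu)\le1/\operatorname{dist}(\mu,\Sigma_q)$, where $\Sigma_q$ is the closed sector $|\arg z|\le\arcsin(1-2/q)$;*

*(b) $rN_q(\mu)\le1$ if $r\le\lambda/(2q)$.*

*Proof.* Let $n$ be the number of honest workers, and put

$$v=(L+rI)^{-1}(\mathbf 1_i-\mathbf 1_j),\qquad p=r(L+rI)^{-1}\mathbf 1_a-\mathbf 1/n.$$

Both vectors have sum zero. Two applications of the resolvent identity give

$$\Phi(\mu)=v_a+\frac{\mu+r}{r}\,p^\top\big[I+(\mu+r)(L-\mu I)^{-1}\big]v. \tag{13}$$

We have $(v_i-v_j)^2+r\|v\|_2^2\le v^\top(L+rI)v=v_i-v_j$. Hence $v_i-v_j\le1$ and $\|v\|_2^2\le1/r$. A positive maximum of $v$ can occur only at $i$, and a negative minimum only at $j$. Therefore $\|v\|_\infty\le1$ and $\|v\|_q\le r^{-1/q}$.

The vector $p$ is a difference of probability vectors, so $\|p\|_1\le2$. Take a simple path from a maximizer of $|p|$ to a vertex where $p$ is zero or has the opposite sign. Telescoping the square of the positive or negative part of $p$ along this path, and using Cauchy–Schwarz, gives

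$$\|p\|_\infty^2\le2\|p\|_2(p^\top Lp)^{1/2}\le r^{-1/2}p^\top(L+rI)p=\sqrt r\,p_a.$$

Thus $\|p\|_\infty\le\sqrt r$ and $\|p\|_{q/(q-1)}\le2r^{1/(2q)}$. Hölder's inequality in (13) proves (12).

For (a), let $\|f\|_q=1$ and $f^*=f|f|^{q-2}$. The derivative of $z|z|^{q-2}$ in direction $h$ is $|z|^{q-2}\big(\frac q2h+(\frac q2-1)\frac z{\bar z}\bar h\big)$. Its conjugate times $h$ lies in $\Sigma_q$. Integrating along segments and summing over edges gives

$$\langle Lf,f^*\rangle=\sum_{\{k,l\}}(f_k-f_l)\overline{(f_k^*-f_l^*)}\in\Sigma_q.$$

Hence $\|(L-\mu I)f\|_q\ge|\langle Lf,f^*\rangle-\mu|\ge\operatorname{dist}(\mu,\Sigma_q)$.

For (b), the matrix $e^{-tL}-\mathbf 1\mathbf 1^\top/n$ has norm at most $2$ on $\ell_\infty$ and at most $e^{-\lambda t}$ on $\ell_2$. By Riesz–Thorin interpolation, its norm on $\ell_q$ is at most $2e^{-2\lambda t/q}$. Integrating over $t$ shows that the inverse of $L$ on vectors with sum zero has norm at most $q/\lambda$. The Neumann series then gives $N_q(\mu)\le2q/\lambda$. ∎

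**Theorem 2.** *For $g\in[0,1/4]$ and sufficiently small $\lambda$, Algorithm 1 has convergence time $O(\lambda^{-\tau(g)}\Lambda^8)$ and framing ratio $O(\lambda^{-g}\Lambda^3)$, with any number of attackers.*

*Proof.* Write $\psi=\Psi(w_0w)$. By (4), the generating functions of $\theta^t$ and $e^t$ satisfy

$$\theta(w)=\frac{\psi}{1-w}(\psi I-L)^{-1}x+(L-\psi I)^{-1}e(w). \tag{14}$$

The boundary of $K$ is a rectifiable Jordan curve, so $\Psi$ extends to a homeomorphism on the closed disc.

*Step 1: the boundary of $K$.* Let $\mu\in\partial K$ and $r=|\mu|$. The disc of radius $r/(4\Lambda)$ around $\mu$ misses $[\lambda,6]$. We claim that $|\Phi|\le C\Lambda\lambda^{-g}$ on this disc.

- If $|\arg\mu|=\vartheta(r)+1/\Lambda$, choose $q$ with $1-2/q=\sin\vartheta(r)$. Then $r^{-1/(2q)}\le2\lambda^{-g}$, and the disc has distance at least $r/(4\Lambda)$ from $\Sigma_q$. Apply Lemma 4(a).
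- If $r=r_0$, apply Lemma 4(b) with $q=\Lambda$, for which $r^{-1/(2q)}=O(1)$.
- If $r=12$, use $\|L\|_2\le6$.

Cauchy's estimate gives $|\Phi'(\mu)|\le C\Lambda^2\lambda^{-g}/|\mu|$ on $\partial K$. Since $\vartheta$ is monotone, $\int_{\partial K}|d\mu|/|\mu|=O(\Lambda)$. Thus the curve $\Phi(\partial K)$ has length $O(\Lambda^3\lambda^{-g})$.

*Step 2: convergence.* Put $T=1/\log(1/w_0)$. On the eigenvalue $0$, the first term of (14) gives the constant sequence $\bar x$. On an eigenvalue $\mu\in[\lambda,6]$, it gives the function $\psi/((1-w)(\psi-\mu))$. This function is analytic for $|w|<1/w_0$, because $\psi$ vanishes at $w=1$. On the boundary circle, $|1-w|\ge1/T$ and $|\psi-\mu|\ge|\psi|/(4\Lambda)$. Its coefficients are therefore at most $4\Lambda Te^{-t/T}$ in absolute value. So the algorithm has convergence time $T$, and the data contribute a finite amount $U_0$ to each honest statistic.

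*Step 3: the framing ratio.* By (14), the input $e_a$ reaches the link $\{i,j\}$ through convolution with the Taylor coefficients of $\Phi(\Psi(w_0w))$. We use a theorem of Hardy and Littlewood [19, Chapter 3]. If $\sum_{t\ge1}h_tw^t$ is analytic in the unit disc and continuous on its closure, with boundary values of total variation $V<\infty$, then $\sum_t|h_t|\le V/2$. Apply this to $\Phi\circ\Psi$. Since $w_0<1$, Step 1 gives property (i) with $\Gamma=O(\Lambda^3\lambda^{-g})$.

The only singularity of $(L-\psi I)^{-1}$ in $|w|<1/w_0$ is a simple pole at $w=1$. Its coefficients are thus bounded, which gives property (ii).

*Step 4: the size of $T$.* We use the hyperbolic metric with density $2/(1-|w|^2)$ on the disc. The distance from $0$ to $\infty$ in the complement of $K$ is $\log\frac{1+w_0}{1-w_0}\ge\log T$. We bound it by the length of the negative real axis, using the fact that the density only increases on a subdomain.

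Since $K\subset\{|\arg z|\le2\pi/3\}$, the point $-r$ has distance at least $(r+r_0)/2$ from $K$. The density there is at most $4/(r+r_0)$. Hence the ranges $r\le\lambda\Lambda$ and $1\le r\le24$ contribute at most $8\log\Lambda+O(1)$. The range $r\ge24$ contributes $O(1)$, by comparison with $\{|z|>12\}\cup\{\infty\}$.

For $\lambda\Lambda\le r\le1$, write $r/\Lambda=\lambda^h$ and $\delta=\vartheta(\lambda^h)+1/\Lambda$. The complement of $K$ contains $\{|z|>\lambda^h,\ |\arg(-z)|<\pi-\delta\}$. The function $\sinh(\beta(\delta)\log(-z/\lambda^h))$ maps this set conformally onto the right half-plane. Since $\vartheta(\lambda^h)\le\delta_g(h)$, the density at $-r$ is at most

$$\frac{\beta(\delta)}{r}\coth\big(\beta(\delta)\log\Lambda\big)\le\frac{\beta(\delta_g(h))+O(1/\Lambda)}{r}.$$

As $|dr|/r=\Lambda\,|dh|$, this range contributes at most $\Lambda\tau(g)+O(1)$. Adding the contributions gives $T=O(\lambda^{-\tau(g)}\Lambda^8)$. ∎

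Let $T^*(\lambda,\Gamma)$ be the infimum of the convergence times of linear algorithms with framing ratio at most $\Gamma$. Theorem 1, Theorem 2 with a slightly smaller $g$, and the continuity of $\tau$ give

$$T^*(\lambda,\lambda^{-g})=\lambda^{-\tau(g)+o(1)}\qquad(0<g\le1/4,\ \lambda\to0). \tag{15}$$

Up to subpolynomial factors, the gossip time $1/\lambda$ is thus achievable without amplification, and the Chebyshev time $1/\sqrt\lambda$ costs a framing ratio of exactly $\lambda^{-1/4}$.

Formula (15) also holds for every fixed degree $\Delta>3$. For the lower bound, take the Cartesian product of each honest graph with a clique of size $\Delta-2$, and join the attacker to all copies of $a$. The copies evolve identically, the gap remains at least $\lambda$, and $D_{\mathcal B}^t$ changes by a constant factor. The honest graph is then $(\Delta-2)$-connected, so the effect does not depend on bridges. For the upper bound, replace the radius $12$ in (3) by $4\Delta$.

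## V. Example: ZOAR-ADMM

For our loss and degree three, Algorithm 2 of [8] with penalty $c$ reads as follows until its first removal:

$$(1+6c)\theta_i^{t+1}=x_i+6c\,\theta_i^t+c\,y_i^t+c\sum_{s\le t}y_i^s,\qquad\theta_i^0=0. \tag{16}$$

This recursion has weakly damped oscillations. Tuning the network to one of them gives a further amplification.

**Theorem 3.** *For every sufficiently large $c$, there is a network in $\mathcal G(1/(8c))$ with $O(c)$ workers and one attacker with one link that has the following property. For all data and every threshold $U>0$, some attack with*

$$\sup_tD_{\mathcal B}^t\le CUc^{-3/4}\log c<U$$

*makes ZOAR-ADMM remove an honest link. The attack can be chosen so that, until the first removal, the honest iterates stay arbitrarily close to those of (16) with an echoing attacker.*

*Proof.* Taking differences in (16) gives a second-order recursion. On a mode with $y^t=-\mu\theta^t$, its characteristic polynomial is

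$$\chi_\mu(z)=(z-1)\big((1+6c)z-6c\big)+c\mu(2z-1).$$

For $0<\mu\le6$, we have $\chi_\mu(\pm1)>0$ and $|\chi_\mu(0)|<1+6c$. Both roots therefore lie in the open unit disc. For $\mu=0$, the roots are $1$ and $6c/(1+6c)$.

Put $\omega=e^{\mathrm i/\sqrt c}$ and define $\mu$ by $\chi_\mu(\omega)=0$. By the previous paragraph, $\mu\notin[0,6]$. Expanding gives $\mu=\frac6c(1+O(c^{-1/2}))$. With $M=c/12$, we thus have $\zeta=M\mu=\frac12+O(M^{-1/2})$.

We choose $S$ by examining (8) at $\zeta=\frac12$. That recursion is real and invertible, and it does not depend on $S$. Write $Y_s=\operatorname{Re}(\xi_s(1,\nu)^\top)$ with $\nu=(1+\mathrm i)/2$ and $\xi_s\neq0$. By (9),

$$\xi_{s+1}=\big(1+\nu/s+O(s^{-2}+s/M)\big)\xi_s.$$

Over $\epsilon_0\sqrt M\le s\le\sqrt M$, the argument of $\xi_s$ changes in steps of size $o(1)$, by a total of $\frac12\log(1/\epsilon_0)+O(1)$. For a small absolute constant $\epsilon_0$, this total exceeds $2\pi$. Hence $J_SJ_{S+1}\le0$ for some $S$ in this range. By (7) and (8),

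$$|J_{S+1}|\le|J_{S+1}-J_S|=O(S^{-2}|v_S|)=O(M^{-3/4})\qquad\text{at }\zeta=\tfrac12.$$

On the disc $|\zeta-\frac12|\le1/\log M$, (7) gives $|J_{S+1}|=O(M^{-1/4})$. Cauchy's estimate now yields $|J_{S+1}|=O(M^{-3/4}\log M)$ at $\zeta=M\mu$. On $H(M,S)$, whose gap is at least $1/(8c)$, we conclude that

$$\Gamma':=|\Phi(\mu)|\ge\frac{c^{3/4}}{C\log c}.$$

Take zero data and the input $e^t=\omega^t\mathbf 1_a$. The response differs from $\omega^t(L-\mu I)^{-1}\mathbf 1_a$ by a solution of the homogeneous recursion. That solution is bounded, and its differences across links decay geometrically. After $N$ rounds, the statistic of the link $\{5,6\}$ is therefore at least $\Gamma'N-C'$, where $C'$ does not depend on $N$.

Scale the input by $2U/(\Gamma'N)$, and echo after $N$ rounds. For large $N$, the honest statistic exceeds $U$, the attacker's statistic is $2U/\Gamma'$, and the response in these rounds is arbitrarily small. The choice of sign in the proof of Corollary 1 extends this to arbitrary data. ∎

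Theorem 3 shows that, for large $c$, no choice of $U$ extends the attack-free bound of [8] to a guarantee that honest links survive. This includes identically distributed data. At $c=\lambda^{-1/2}$, the order of penalty used for acceleration, the amplification is at least $\lambda^{-3/8+o(1)}$. Algorithm 1 attains time $\lambda^{-1/2+o(1)}$ with framing ratio $\lambda^{-1/4+o(1)}$, so ADMM at this tuning is polynomially worse than the optimum.

## VI. Conclusion

We have determined, up to subpolynomial factors, the trade-off between convergence time and the framing of honest workers, for linear averaging algorithms with common coefficients on networks of fixed degree. We have also shown that one attacker can make ZOAR-ADMM with a large penalty remove an honest link at any threshold. The lower bounds already hold for quadratic losses, while the matching algorithm is analyzed only for averaging. Whether nonlinear updates that do not learn the topology can improve on (15) remains open.
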